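# A Sharp Convergence Threshold for Alternating Proximal Methods with Unequal Resistances to Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents take turns, in any periodic order, to decrease a common objective made of a smooth coupling and lower semicontinuous private terms. Each agent pays a cost to change. This cost is a function of a quasi distance and lies between two powers, greater than one, of the length of the step. From these powers and the order of play we compute a number $\theta^*\in\,]0,1]$. If the objective has Kurdyka–Łojasiewicz exponent $\theta<\theta^*$, every bounded run of an inexact proximal method converges to a weak variational trap, at an explicit speed. For $\theta\in[1/2,1[$, the threshold and the sublinear speeds are sharp in the worst case over objectives and costs, for every order and all powers. The examples are semi-algebraic when the exponents are rational. As an application, giving one agent an extra turn in each round can replace linear convergence by non-convergence.

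**AMS Classification.** 49J52 · 65K10 · 90C26 · 91A26.

**Keywords.** Alternating proximal algorithms · Kurdyka–Łojasiewicz inequality · Quasi distance · Order of play · Speed of convergence

## 1 Introduction

Attouch and Bolte [2] proved convergence of the proximal method for nonconvex functions satisfying a Łojasiewicz inequality. Moreno et al. [3] replaced the norm by a quasi distance $q$. Bento and Soubeyran [1] then replaced $q^2$ by a resistance to change $\Gamma[q]$, the leading case being $q^\alpha$ with $\alpha>1$. For a quasi distance equivalent to the norm, they showed that the Kurdyka–Łojasiewicz (KL) inequality gives convergence for every $\alpha$. Their bound on the speed improves as $\alpha$ grows, that is, as resistance to small changes weakens.

Their aim was to explain how resistance governs the formation of habits by an individual and of routines by an organization. Their theorem concerns one decision maker whose resistance has the same order in all directions. The members of an organization, however, act at different times and resist unequally. For alternating moves with quadratic costs, convergence under the KL inequality is due to Attouch et al. [4]; see also [5, 6] and, for recent rates, [7].

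We treat unequal and anisotropic resistances and arbitrary periodic orders. The answer is governed by two numbers. The first, $a$, is the largest exponent of resistance. The second, $p$, is given by a min–max formula over windows of the order of play (Definition 2.2). For KL exponents $\theta\in[1/2,1[$, convergence of all bounded runs is guaranteed **if and only if**

$$\theta<\theta^*:=\frac{a}{(a-1)\,p}.$$

The power costs of [1–4] have $\theta^*=1$. As soon as two exponents differ, or two agents share an exponent above $2$, we have $\theta^*<1$. The KL inequality alone then no longer suffices, even for semi-algebraic data.

Several ingredients have precedents. The contrast between two and three blocks goes back to Powell's cycling example [9] and to Grippo and Sciandrone [10]. The construction of Section 4.3 develops Powell's idea of keeping the gradient on a block that is not moving. The closest quantitative work is that of Amaral et al. [8]. For smooth coordinate descent with a common regularization power $\alpha$, they bound the work needed for $\varepsilon$-stationarity by $O(\varepsilon^{-\alpha})$, which corresponds to our case $p=\alpha$. Using Ekeland's principle to find an almost critical point near an iterate follows Drusvyatskiy et al. [11]. Oscillation of gradient curves for non-Lipschitz definable metrics, which is related to Section 4.2, is shown in [14, Section 9].

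Section 2 formulates the model. Section 3 proves convergence below the threshold, and Section 4 proves sharpness. Section 5 applies the results to routines. A conclusion lists what remains open.

## 2 A Generalized Alternating Formulation

Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a Euclidean space $X_i$. The common objective is

$$f(x)=Q(x)+\sum_{i=1}^N f_i(x_i). \tag{1}$$

Throughout, $f$ is bounded below, each $f_i$ is proper and lower semicontinuous, and $Q$ has a locally Lipschitz gradient. We write $(y_i,x_{-i})$ for $x$ with $x_i$ replaced by $y_i$. For $s>1$ we put $s'=s/(s-1)$. The letters $c$ and $K$ denote positive constants that may change from line to line.

**Definition 2.1.** A *quasi distance* is a function $q\ge0$ such that $q(x,z)\le q(x,y)+q(y,z)$, and such that $q(x,y)=q(y,x)=0$ exactly when $x=y$.

**Assumption 2.1.** *The cost to change of agent $i$ is $C_i=\Gamma_i[q_i]$, where $q_i$ is a continuous quasi distance on $X_i$. The function $\Gamma_i$ is continuous and increasing, with $\Gamma_i[0]=0$ and $\limsup_{s\downarrow0}\Gamma_i[2s]/\Gamma_i[s]<\infty$. There are exponents $1<b_i\le a_i$ such that, on each bounded set,*

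$$c\|x-y\|^{a_i}\le C_i(x,y)\le K\|x-y\|^{b_i}. \tag{2}$$

The condition on $\Gamma_i$ follows from the curvature conditions of [1]. With the triangle inequality it gives, on bounded sets,

$$C_i(x,z)\le K\,[C_i(x,y)+C_i(y,z)]. \tag{3}$$

If $q_i$ is equivalent to the norm and $\Gamma_i[q]=q^\alpha$, then $a_i=b_i=\alpha$. The case $b_i<a_i$ covers an agent whose activities resist unequally, as with the cost $\sum_j|x_j-y_j|^{\alpha_j}$.

An *order of play* is a sequence $(i_t)_{t\in\mathbb Z}$ of period $P$ in which every agent appears. An interval of turns $[t_1,t_2]$ is a *complete window* if every agent plays in it.

**Definition 2.2.** Let $a=\max_i a_i$ and $b=\min_i b_i$. With the convention $\max\emptyset=1$, let

$$\hat a=\min_{[t_1,t_2]\ \text{complete}}\ \ \max_{t_1<t<t_2}a_{i_t}.$$

The *effective exponent* and the *threshold* are

$$p=\begin{cases}b', & N=1,\\ \max\{b',\,2,\,\hat a\}, & N\ge2,\end{cases}\qquad\qquad \theta^*=\frac{a'}{p}. \tag{4}$$

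Since $p\ge b'\ge a'$, we have $\theta^*\le1$. The first and last turns of a window do not count in $\hat a$.

## 3 An Inexact Alternating Method for KL Functions: Convergence to a Trap

### 3.1 Some tools from variational analysis

We write $\partial f$ for the limiting subdifferential [13]. A point $x$ is *critical* if $0\in\partial f(x)$.

**Definition 3.1.** The function $f$ has *KL exponent* $\theta\in\,]0,1[$ at $\bar x\in\operatorname{dom}f$ if there are $c,\eta>0$ such that

$$\operatorname{dist}(0,\partial f(y))\ge c\,(f(y)-f(\bar x))^\theta$$

whenever $\|y-\bar x\|<\eta$ and $0<f(y)-f(\bar x)<\eta$.

**Proposition 3.1.** *Let $\varepsilon,\rho>0$, and suppose that $f\ge f(x)-\varepsilon$ on the closed ball of center $x\in\operatorname{dom}f$ and radius $\rho$. Then some $y$ satisfies*

$$\|y-x\|\le\rho/2,\qquad f(x)-\varepsilon\le f(y)\le f(x),\qquad \operatorname{dist}(0,\partial f(y))\le2\varepsilon/\rho.$$

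*Proof.* Ekeland's principle [12] gives a point $y$ that has the first two properties and minimizes $f+(2\varepsilon/\rho)\|\cdot-y\|$ on the ball. This point is interior, so the subdifferential sum rule [13] gives the third property. □

### 3.2 The algorithm

**Algorithm 3.1.** *Take $x^0\in\operatorname{dom}f$, $0<\bar\lambda\le\tilde\lambda$ and $\sigma\in[0,1[$. At turn $t\ge0$, put $i=i_t$, choose $\lambda_t\in[\bar\lambda,\tilde\lambda]$, and define the net gain*

$$g_t(y)=f(x^t)-f(y,x^t_{-i})-\lambda_tC_i(x_i^t,y),\qquad y\in X_i.$$

*Keep $x_{-i}^{t+1}=x^t_{-i}$ and choose $x_i^{t+1}$ with*

$$g_t(x_i^{t+1})\ge(1-\sigma)\sup g_t. \tag{5}$$

We call $\{x^t\}$ a *run*. It is *exact* if $\sigma=0$. Rule (5) is a satisficing rule and, unlike the inexact rule of [1], involves no subgradient. For $N=1$ and $\sigma=0$ it is the exact proximal step of [1].

Put $\delta_t=f(x^t)-f(x^{t+1})$. Since $\sup g_t\ge0$, rule (5) gives, for $i=i_t$,

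$$\delta_t\ge\bar\lambda\,C_i(x_i^t,x_i^{t+1}), \tag{6}$$

$$f(x^t)-f(y,x^t_{-i})\le\frac{\delta_t}{1-\sigma}+\tilde\lambda\,C_i(x_i^t,y),\qquad y\in X_i. \tag{7}$$

Adapting [15] to several agents, we call $\bar x$ a *weak variational trap* if

$$f(\bar x)\le f(y,\bar x_{-i})+\tilde\lambda\, C_i(\bar x_i,y)\qquad\text{for all } i \text{ and all } y\in X_i.$$

### 3.3 Convergence and speed of convergence

Fix a bounded run. By (6) and (2), $f(x^t)$ decreases to a limit $f^*$, and

$$\|x^{t+1}-x^t\|\le K\delta_t^{1/a_{i_t}}\to0. \tag{8}$$

Choose a complete window $[t_1,t_2]$ attaining $\hat a$. After shrinking and translating it, we may assume $0\le t_1\le t_2<t_1+P$. Set

$$e_k=f(x^{t_1+kP})-f^*,\qquad \Delta_k=e_k-e_{k+1},\qquad \hat x^k=x^{t_1+kP+1}.$$

The next lemma shows that, once per period, the group is almost trapped against *joint* moves, as if it were a single agent with exponent $p'$.

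**Lemma 3.1.** *There is $K_0>0$ such that, for all large $k$,*

$$f(\hat x^k)-f(y)\le K_0\big(\Delta_k+\|y-\hat x^k\|^{p'}\big)\qquad\text{whenever }\|y-\hat x^k\|\le1. \tag{9}$$

*Proof.* Assume $\Delta_k\le1$ and $y\in\operatorname{dom}f$. Write $t=t_1+kP$, $x=\hat x^k=x^{t+1}$ and $\rho=\|y-x\|$. Let $D_i=f(x)-f(y_i,x_{-i})$.

First take $i=i_t$. Then $x_{-i}=x^t_{-i}$ and $f(x)\le f(x^t)$. By (7), (3), (6) and (2),

$$D_i\le K\big[\delta_t+C_i(x_i^t,x_i)+C_i(x_i,y_i)\big]\le K(\Delta_k+\rho^b).$$

This proves (9) when $N=1$.

Now take $i\ne i_t$, and let $\tau$ be the first turn of $i$ after $t$. Then $x^\tau_i=x_i$. The turns strictly between $t$ and $\tau$ are interior to the translated window. Hence (8) and $\hat a\le p$ give $\|x^\tau-x\|\le K\Delta_k^{1/p}$. By (1), the Lipschitz continuity of $\nabla Q$, and (7) at turn $\tau$,

$$D_i\le f(x^\tau)-f(y_i,x^\tau_{-i})+K\rho\|x^\tau-x\|\le K\big(\Delta_k+\rho^b+\rho\Delta_k^{1/p}\big).$$

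Finally, (1) gives $f(x)-f(y)\le\sum_iD_i+K\rho^2$. We conclude using $p'\le\min\{b,2\}$ and $\rho\Delta_k^{1/p}\le\rho^{p'}+\Delta_k$. □

**Proposition 3.2.** *Every accumulation point $\bar x$ of a bounded run is critical, is a weak variational trap, and satisfies $f(\bar x)=f^*$.*

*Proof.* By (8), $\bar x$ is an accumulation point of $\{\hat x^k\}$. Taking $y=\bar x$ in (9) gives $f^*\le f(\bar x)$, and lower semicontinuity gives equality. Passing to the limit in (9), we get $f(y)\ge f(\bar x)-K_0\|y-\bar x\|^{p'}$ near $\bar x$. Since $p'>1$, the point $\bar x$ is critical.

For each $i$, (8) provides turns $t$ of agent $i$ along which $x^t\to\bar x$. Along these turns $f(x^t)\to f(\bar x)$, so lower semicontinuity forces $f_j(x^t_j)\to f_j(\bar x_j)$ for every $j$. Passing to the limit in (7) gives the trap inequality. □

**Theorem 3.1.** *Let Assumption 2.1 hold. Let $\{x^t\}$ be a bounded run of Algorithm 3.1, and let $f$ have KL exponent $\theta$ at each of its accumulation points.*

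*i) If $\theta<\theta^*$, the run has finite length and converges to a critical point $x^*$ that is a weak variational trap.*

*ii) If $p\theta\le1$, then $\theta<\theta^*$, and both $f(x^t)-f^*$ and $\|x^t-x^*\|$ are $O(e^{-ct})$.*

*iii) If $p\theta>1$, then $f(x^t)-f^*=O\big(t^{-1/(p\theta-1)}\big)$. If moreover $\theta<\theta^*$, then*

$$\|x^t-x^*\|=O\big(t^{-(1-\theta/\theta^*)/(p\theta-1)}\big).$$

*Proof.* The set of accumulation points is compact, and $f=f^*$ on it. By a finite covering, as in [6], the KL inequality holds with uniform constants near this set.

Let $k$ be large. If $\Delta_k>0$, use (9) to apply Proposition 3.1 at $\hat x^k$, with $\rho=\Delta_k^{1/p'}$ and $\varepsilon=2K_0\Delta_k$. We obtain $y^k$ with $\|y^k-\hat x^k\|\le\Delta_k^{1/p'}$ and

$$0\le f(\hat x^k)-f(y^k)\le2K_0\Delta_k,\qquad\operatorname{dist}(0,\partial f(y^k))\le4K_0\Delta_k^{1/p}.$$

If $\Delta_k=0$, then (9) shows that $y^k=\hat x^k$ has these properties.

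Either $f(y^k)\le f^*$, or the KL inequality applies at $y^k$. In both cases $f(y^k)-f^*\le K\Delta_k^{1/(p\theta)}$. Hence $e_k\le K(\Delta_k+\Delta_k^{1/(p\theta)})$. With $\nu=\max\{1,p\theta\}$, this yields

$$e_k-e_{k+1}\ge c\,e_k^\nu. \tag{10}$$

If some $e_k$ vanishes, the run is eventually constant. Otherwise, (10) gives geometric decay of $e_k$ when $\nu=1$. When $\nu>1$ it gives $e_{k+1}^{1-\nu}-e_k^{1-\nu}\ge c$, so $e_k=O(k^{-1/(\nu-1)})$.

Since $a'>1$, the condition $\theta<\theta^*$ is equivalent to $\nu<a'$. Under this condition, (8) and (10) bound the length covered during the $k$-th period by

$$K\Delta_k^{1/a}=K\Delta_k\,\Delta_k^{-1/a'}\le K\Delta_k\,e_k^{-\nu/a'}\le K\int_{e_{k+1}}^{e_k}s^{-\nu/a'}\,ds.$$

The length remaining from turn $t_1+kP$ on is therefore at most $Ke_k^{1-\nu/a'}$. Together with Proposition 3.2, this proves all the assertions. □

## 4 Sharpness of the Threshold and of the Speed

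**Theorem 4.1.** *Fix $N$, an order of play, exponents $1<b_i\le a_i$, and $\theta\in[1/2,1[$ with $p\theta>1$. There exist spaces $X_i$, costs satisfying Assumption 2.1, and a function $f\ge0$ with locally Lipschitz gradient such that*

$$\|\nabla f\|\ge c\min\{f,1\}^\theta\quad\text{everywhere}, \tag{11}$$

*together with a bounded exact run, with $\lambda_t=1$ and $f^*=0$, having the following properties for $t\ge1$.*

*i) $f(x^t)\ge c\,t^{-1/(p\theta-1)}$.*

*ii) If $\theta<\theta^*$, its limit $x^*$ satisfies $\|x^t-x^*\|\ge c\,t^{-(1-\theta/\theta^*)/(p\theta-1)}$.*

*iii) If $\theta\ge\theta^*$, it does not converge.*

*If $\theta$ and all $a_i,b_i$ are rational, then $f$ and the costs are semi-algebraic. If $p>b'$, each cost is a sum of powers of Euclidean distances.*

By (11), $f$ has KL exponent $\theta$ at every point. Also, $\theta\ge\theta^*$ implies $p\theta>1$. Theorems 3.1 and 4.1 thus give the announced equivalence.

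**Corollary 4.1.** *Fix $N$, an order of play, the exponents $a_i,b_i$, and $\theta\in[1/2,1[$. All bounded runs converge, for all objectives (1) with KL exponent $\theta$ and all costs satisfying Assumption 2.1, if and only if $\theta<\theta^*$.*

The rest of this section proves Theorem 4.1. A *clock* variable spirals into the origin as slowly as $p$ permits, and a *passenger* variable follows its direction. There is one clock mechanism for each term of the maximum in (4).

### 4.1 The passenger

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. Each variable below has an owner $i$ and an exponent in $\{a_i,b_i\}$. Unless stated otherwise, the cost $C_i$ is the sum, over the variables of agent $i$, of the modulus of the increment raised to its exponent. An agent with no variable receives a dummy one, which stays at $0$.

These costs satisfy (2). By Minkowski's inequality, $q_i=C_i^{1/(2a_i)}$ is a quasi distance, so Assumption 2.1 holds. Exact steps exist because the costs are coercive and our objectives are continuous and nonnegative.

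Put

$$m=\frac1{1-\theta}\ge2,\qquad\mu=m(p\theta-1)>0,\qquad\gamma=m\max\{0,\,1-\theta/\theta^*\}.$$

Direct computation, using $p\ge a'$, gives

$$1+\mu=(m-1)(p-1),\qquad0\le\gamma\le1,\qquad m-a\gamma\le(a-1)\mu. \tag{12}$$

The passenger $u\in\mathbb C$ has exponent $a$ and belongs to an agent with $a_i=a$. Let $H(v)=|v|^2/(1+|v|^2)$. For parameters $\epsilon,\kappa,\delta\in\,]0,1]$ and $\omega\in\mathbb C\setminus\{0\}$, define

$$v(\omega,u)=\frac{u}{\delta|\omega|^\gamma}-\frac\omega{|\omega|},\qquad G(\omega,u)=\frac\kappa m|\omega|^m\big[1+\epsilon H(v(\omega,u))\big].$$

Set $G(0,u)=0$ and $r(\omega)=\kappa|\omega|^{m-1}$.

For $k=1,2$ we have $|\nabla^kH(v)|\le K(1+|v|)^{-k}$ and $|\nabla_\omega^kv|\le K(1+|v|)|\omega|^{-k}$. We can therefore fix $\epsilon$, depending only on $m$, so that

$$\Big|\nabla_\omega G-r(\omega)\frac\omega{|\omega|}\Big|\le\frac{r(\omega)}{100},\qquad|\nabla^2_\omega G|\le K\frac{r(\omega)}{|\omega|}, \tag{13}$$

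with $K$ independent of $\kappa$, $\delta$ and $u$.

Each derivative in $u$ contributes a factor $\delta^{-1}|\omega|^{-\gamma}$. Since $\gamma\le1$ and $m\ge2$, the full Hessian is bounded for bounded $\omega\neq0$, and the full gradient tends to $0$ with $\omega$. So $\nabla G$ is locally Lipschitz. Moreover, with $L=2^m$,

$$G(\omega^+,u)\ge G(\omega,u)-L\,r(\omega)|\omega^+-\omega|\qquad\text{for all }\omega,\omega^+,u. \tag{14}$$

Indeed, $G(\omega^+,u)\ge G(\omega,u)$ if $|\omega^+|\ge2|\omega|$, and otherwise (13) applies along the segment.

We shall construct runs together with complex *clock readings* $\xi_t$ satisfying the following conditions, for some $M\geq1$.

* **(R1)** If the owner of $u$ plays at turn $t$, then $u^{t+1}$ minimizes $G(\xi_{t+1},\cdot)+|\cdot-u^t|^a$.
* **(R2)** $|\xi_{t+1}-\xi_t|\le M|\xi_t|^{1+\mu}$.
* **(R3)** There are times $\tau_0<\tau_1<\cdots$, with $\tau_0$ and all gaps at most $M$, such that $\xi_{\tau_{j+1}}=(1-\eta_j)\xi_{\tau_j}$ and $\operatorname{Re}\eta_j,\ \operatorname{Im}\eta_j\ge|\xi_{\tau_j}|^\mu/M$.
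* **(R4)** $c|\xi_t|^m\le f(x^t)\le K|\xi_t|^m$, and all variables other than $u$ are $O(|\xi_t|)$.

**Lemma 4.1.** *Given $\kappa$ and $M$, there is $\delta>0$ with the following property. If $\xi_0\ne0$ is small enough, $v(\xi_0,u^0)=0$, and (R1)–(R4) hold, then the run is bounded, $f^*=0$, and assertions i)–iii) of Theorem 4.1 hold.*

*Proof.* By (R2), $\eta_j=O(|\xi_{\tau_j}|^\mu)$. So (R3) gives $|1-\eta_j|\le1-|\xi_{\tau_j}|^\mu/(2M)$. Thus $|\xi_t|\le2|\xi_0|$ and $\xi_t\to0$.

By (R2), the increments of $|\xi_t|^{-\mu}$ are bounded, so

$$|\xi_t|\ge c\,t^{-1/\mu}. \tag{15}$$

In particular $\sum_j|\xi_{\tau_j}|^\mu=\infty$. By (R3), the argument of $\xi_t$ then tends to $-\infty$, with increments tending to $0$. Hence $\xi_t/|\xi_t|$ accumulates at both $1$ and $-1$.

We claim that $|v(\xi_{t+1},u^{t+1})|\le1/2$ after each turn $t$ of the owner of $u$. Put $s=|\xi_{t+1}|$, $\tilde v=v(\xi_{t+1},u^t)$ and $v^+=v(\xi_{t+1},u^{t+1})$. The owner plays at least once every $P$ turns. By induction and (R2),

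$$|\tilde v|\le\tfrac12+K_1s^\mu\le1,$$

where $K_1$ does not depend on $\delta$.

The first order condition in (R1) says that $\tilde v-v^+$ is a nonnegative multiple of $v^+$ and that

$$a(\delta s^\gamma)^a|\tilde v-v^+|^{a-1}=\frac{\kappa\epsilon}m s^m|\nabla H(v^+)|.$$

Suppose $|v^+|>1/2$. As $|v^+|\le|\tilde v|\le1$, we have $|\nabla H(v^+)|\ge1/2$. By (12), $|\tilde v-v^+|\ge c\,\delta^{-a'}s^\mu$, with $c$ independent of $\delta$. Choose $\delta$ with $c\,\delta^{-a'}\ge K_1$. Then $|v^+|=|\tilde v|-|\tilde v-v^+|\le1/2$, a contradiction. The claim follows.

Consequently $|v(\xi_t,u^t)|\le3/4$ for all $t$, so $|u^t|$ is comparable to $|\xi_t|^\gamma$. The run is thus bounded, and i) follows from (R4) and (15).

If $\theta<\theta^*$, then $\gamma>0$, $u^t\to0$ and $|u^t|\ge c\,t^{-\gamma/\mu}$. This is ii). If $\theta\ge\theta^*$, then $\gamma=0$ and $u^t/\delta$ stays within $3/4$ of $\xi_t/|\xi_t|$. So $u^t$ has no limit. □

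It remains to construct $f$ satisfying (11), and runs satisfying (R1)–(R4) with $M$ independent of $\delta$ and $\xi_0$. Below, $o(\cdot)$ refers to $\xi_0\to0$ and is uniform along the run.

### 4.2 A twisted distance: the cases $p=b'$ and $p=2$

On $\mathbb C$, define $d(0,0)=0$ and

$$d(x,y)=|y-x|+\frac12\,\frac{\operatorname{Im}(\bar xy)}{\sqrt{|x|^2+|y|^2}}.$$

The last fraction has modulus at most $|y-x|/\sqrt2$ and is $\frac32$-Lipschitz in each variable. Hence $\frac58|y-x|\le d(x,y)\le\frac{11}8|y-x|$, and off the diagonal each partial gradient of $d$ has norm in $[\frac14,\frac74]$.

Let $d_-\le d_+$ be the numbers $d(x,y)$ and $d(y,z)$. The bounds above give

$$d(x,z)\le d_++3d_-\le(\sqrt{d_+}+\sqrt{d_-})^2.$$

So $\sqrt d$ is a quasi distance, and Assumption 2.1 still holds if $d$ replaces a Euclidean distance in a cost. Off the diagonal, the Hessian of $d$ is $O(1/|y-x|)$. Therefore $d^2$ has a Lipschitz gradient.

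**Lemma 4.2.** *Let $\beta>1$ and $h=o(|x|)$. Suppose that*

$$\nabla_\omega G(x+h,u)+\nabla_2(d^\beta)(x,x+h)=o(r(x)),$$

*where $\nabla_2$ is the gradient in the second variable. Then $|h|$ is comparable to $r(x)^{1/(\beta-1)}$, and the real and imaginary parts of $-h/x$ are at least $|h/x|/4$.*

*Proof.* By (13), $h\neq0$ and $\beta d^{\beta-1}|\nabla_2d|$ is comparable to $r(x)$. This gives the size of $h$. Next,

$$\nabla_2d(x,x+h)=\frac h{|h|}+\frac{\mathrm i}{\sqrt8}\frac x{|x|}+o(1).$$

By (13) again, the unit number $-(h/x)/|h/x|$ equals $s(1+\zeta)+\mathrm i/\sqrt8+o(1)$, with $s>0$ and $|\zeta|\le1/50$. Then $s<3/2$. The imaginary part therefore lies in $[0.3,0.4]$, and the real part exceeds $0.9$. □

**Case I: $p=b'$.** Take $\kappa=1$ and $f=G(\omega,u)$. The clock $\omega$ belongs to an agent with $b_i=b$, and moving it to $\omega^+$ costs $d(\omega,\omega^+)^b$. Inequality (11) follows from (13). Start from $\omega^0=\xi_0$ and set $\xi_t=\omega^t$.

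At a turn of the owner of $\omega$, compare the exact step with the one that makes the same choice of $u$ but leaves $\omega$ fixed. By (14),

$$d(\omega,\omega^+)^b\le L\,r(\omega)|\omega^+-\omega|.$$

Thus $|\omega^+-\omega|\le Kr(\omega)^{p-1}=K|\omega|^{1+\mu}$, which is (R2). Lemma 4.2 with $\beta=b$ gives (R3). Conditions (R1) and (R4) are immediate.

**Case II: $p=2>b'$.** Now $N\ge2$, all $b_i>2$, and $m=2+\mu$. Take $\kappa=1$ and

$$f=G(\omega,u)+d(\tilde\omega,\omega)^2.$$

Agent 1 owns $\omega$, with exponent $b_1$, and agent 2 owns $\tilde\omega$, with exponent $b_2$. We have $|\nabla_{\tilde\omega}f|\ge d/2$ and $|\nabla_\omega f|\ge r(\omega)/2-4d$. So $\|\nabla f\|\ge c\,(r(\omega)+d)$, which gives (11) because $\theta\ge1/2$.

Start from $\omega=\tilde\omega=\xi_0$ and set $\xi_t=\omega^t$. Write $r=r(\tilde\omega)$. We show by induction that $|\omega-\tilde\omega|\le K_2r$, where $K_2$ depends only on $m$.

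At a turn of agent 2, comparison with the choice $\tilde\omega^+=\omega$ gives $d(\tilde\omega^+,\omega)^2\le(K_2r)^{b_2}$. Hence $\tilde\omega^+=\omega+o(r)$.

At a turn of agent 1, comparison with the choice $\omega^+=\tilde\omega$ and (14) give

$$d(\tilde\omega,\omega^+)^2\le Lr|\omega^+-\tilde\omega|+o(r^2).$$

This restores the bound for a suitable $K_2$. The gradient of the cost of this move of $\omega$ is $O(r^{b_1-1})=o(r)$. So Lemma 4.2 applies with $\beta=2$, $x=\tilde\omega$ and $h=\omega^+-\tilde\omega$.

These estimates give (R2), and (R1) and (R4) are immediate. For (R3), consider only the turns of agents 1 and 2. Let the $\tau_j$ be the times just after those turns of agent 2 that follow a turn of agent 1. Between two such times, $\omega$ changes by $h+o(r)$, with $h$ as in Lemma 4.2. This proves (R3).

### 4.3 A relay: the case $p=\hat a>\max\{2,b'\}$

Call an agent, and each of its turns, *flexible* if $a_i\ge p$. Every complete window has a flexible interior turn. We use several clocks. Along the run, the term $G$ involves only one of them at a time. Flexible agents pass this role from clock to clock, always before the owner of the current clock can play.

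**Lemma 4.3.** *There are flexible turns $(t_j)_{j\in\mathbb Z}$ with $0<t_{j+1}-t_j<P$, and agents $(o_j)_{j\in\mathbb Z}$, such that:*

*a) $o_j$ does not play in $[t_j,t_{j+1}]$;*

*b) $o_{j+1}$ plays $c_j\ge1$ times in $[t_j,t_{j+1}[$, and $t_{j+1}$ is the first flexible turn after the last of these;*

*c) for some even $n\ge2P$, the data $t_j \bmod P$, $o_j$ and $c_j$ have period $n/2$ in $j$.*

*Proof.* Let $T(t)<t+P$ be the first turn for which $[t,T(t)]$ is complete, and put $o(t)=i_{T(t)}$. This agent does not play in $[t,T(t)[$.

Given a flexible turn $t_j$, put $o_j=o(t_j)$. Let $\tau$ be the last flexible turn in $]t_j,T(t_j)[$. The window $[\tau,T(t_j)]$ has no flexible interior turn, so it is not complete, and $T(\tau)>T(t_j)$. Hence $o(\tau)$ does not play in $[\tau,T(t_j)]$, and so must play in $[t_j,\tau[$.

Let $t_{j+1}$ be the first flexible turn after the last turn of $o(\tau)$ in $[t_j,\tau[$. Then $t_j<t_{j+1}\le\tau<T(t_j)$, which gives a). Since $o(\tau)$ does not play in $[t_{j+1},T(\tau)[$, we have $T(t_{j+1})=T(\tau)$. So $o_{j+1}=o(\tau)$, which gives b).

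The map $t_j\mapsto t_{j+1}$ commutes with translation by $P$. Choosing $t_0$ on one of its cycles modulo $P$ and extending periodically gives c). □

**The variables.** For $j$ modulo $n$, agent $o_j$ owns a clock $\omega_j\in\mathbb C$, with exponent $b_{o_j}$. For $j$ modulo $n/2$, agent $i_{t_j}$ owns a *switch* $z_j\in\mathbb R$, with exponent $a_{i_{t_j}}\ge p$.

Let $\zeta^0=(1,\dots,1)\in\mathbb R^{n/2}$, and obtain $\zeta^j$ from $\zeta^{j-1}$ by changing the sign of coordinate $j$ modulo $n/2$. This is a cycle of $n$ distinct sign vectors. If $l\not\equiv j \pmod n$, then $\zeta^l$ and $\zeta^j$ differ in coordinate $l$ or in coordinate $l+1$.

Put $B=4\cdot3^p$ and

$$S(\omega)=\omega+B(1+\mathrm i)\,r(\omega)^{p-1}\frac{\omega}{|\omega|}=\omega\big[1+B(1+\mathrm i)\kappa^{p-1}|\omega|^\mu\big].$$

This is a bijection of $\mathbb C$, since it commutes with rotations and $|S(\omega)|$ increases from $0$ to $\infty$ with $|\omega|$. For each $l\in\mathbb Z$, near $0$,

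$$S^l(\omega)=\omega\big[1+|\omega|^\mu A_l(|\omega|^\mu)\big],\qquad A_l(0)=lB(1+\mathrm i)\kappa^{p-1}, \tag{16}$$

with $A_l$ analytic. For $l<0$ this follows from the inverse function theorem in the variable $|\omega|^\mu$.

With $\beta=b_{o_{j+1}}$, define

$$h_j(\omega)=\frac{S^{-1}(\omega)-S^{n-1}(\omega)}{c_j},\qquad\phi_j=\beta|h_j|^{\beta-2}h_j.$$

The unique minimizer of $h\mapsto|h|^\beta-\langle\phi_j(\omega),h\rangle$ is $h_j(\omega)$. Since $p>b'$, we have $(p-1)(\beta-1)>1$. Thus (16) gives, for $k=0,1,2$ and $\omega\to0$,

$$|\omega|^k|\nabla^k\phi_j(\omega)|=O\big(r(\omega)^{(p-1)(\beta-1)}\big)=o(r(\omega)). \tag{17}$$

**The objective.** Let $E=\sum_j|\omega_j-\omega_0|^2$ and

$$\Phi=G(\omega_0,u)+(L^2+4)\,r(\omega_0)^2+E,$$

$$\Phi_j=G(\omega_j,u)+\|z-r(\omega_j)\zeta^j\|^2-\langle\phi_j(\omega_j),\omega_{j+1}-\omega_j\rangle.$$

For $\omega_0\ne0$, put

$$R_j=\frac{E+\|z-r(\omega_0)\zeta^j\|^2}{r(\omega_0)^2}+\frac{|\omega_0|^2}{s_0^2},\qquad U_j=\{\omega_0\ne0,\ R_j<1\}.$$

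On $U_j$ the switches have the signs $\zeta^j$, so the $n$ sets $U_j$ are disjoint. Fix a piecewise polynomial $C^2$ function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty[$. Define

$$f=\Phi+\chi(R_j)(\Phi_j-\Phi)\ \text{ on }U_j,\qquad f=\Phi\ \text{ elsewhere}.$$

We first choose $\kappa$ small, depending on $m$ and $n$. We then choose $s_0\le1$ so that, for $0<|\omega|\le2s_0$, the $\phi_j$ are smooth and the left side of (17) is at most $r(\omega)$.

**Lemma 4.4.** *The function $f$ is nonnegative, has a locally Lipschitz gradient, and satisfies (11). Moreover,*

$$\tfrac12G(\omega_0,u)\le\Phi_j\le f\le\Phi\quad\text{on }U_j, \tag{18}$$

$$\Phi\ge G(\omega_j,u)+r(\omega_j)^2\quad\text{whenever }0<|\omega_j|\le1. \tag{19}$$

*Proof.* Write $s=|\omega_0|$ and $r=r(\omega_0)$. On $U_j$, all clocks are within $r\le\kappa s$ of $\omega_0$. Hence $|\Phi_j-G(\omega_0,u)|\le9r^2$ for small $\kappa$. Since $r^2\le m\kappa\,G(\omega_0,u)$ and $L^2+4>9$, this gives (18) and $f\ge0$.

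On $U_j$, for $k=0,1,2$, the derivatives of order $k$ of $\Phi_j-\Phi$ are $O(r^{2-k})$, and those of $\chi(R_j)$ are $O(r^{-k})$. So $f-\Phi$ is $C^2$ on $\{\omega_0\ne0\}$ with bounded Hessian. It tends to $0$, together with its gradient, as $\omega_0\to0$. Therefore $\nabla f$ is locally Lipschitz.

At a point with $\omega_0\neq0$, let $D$ be the derivative along a common translation of all clocks in the direction $\omega_0/|\omega_0|$. Differences of clocks are unchanged by this translation, so $D\Phi\ge r/2$ by (13). On $U_j$, (13) and (17) give

$$|\Phi_j-\Phi|\le Kr^2,\qquad|D(\Phi_j-\Phi)|\le Kr^2/s,\qquad|D\chi(R_j)|\le K/s,$$

where $K$ depends only on $m$, $n$ and $\chi$. As $r/s\le\kappa$, we get $Df\ge r/4$ for small $\kappa$. Since $f\le Ks^m$ on $U_j$, this proves (11) there. Elsewhere, $\|\nabla f\|=\|\nabla\Phi\|\ge c\,(r+\sqrt E)$, which also gives (11).

For (19), put $\rho=r(\omega_j)$ and $e=|\omega_j-\omega_0|$. By (14),

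$$\Phi-G(\omega_j,u)\ge e^2-L\rho e+(L^2+4)r^2.$$

If $e\ge(L+1)\rho$, the first two terms add up to at least $\rho^2$. Otherwise $r\ge\rho/2$ for small $\kappa$, and we use $e^2-L\rho e\ge-L^2\rho^2/4$. □

**The run.** Let $y_j=S^{-j}(\xi_0)$ and $\rho_j=r(y_j)$. Call $[t_j,t_{j+1}[$ *stage $j$*. Start at turn $t_0$, with

$$\omega_l=y_l\ \ (1-n\le l\le0),\qquad z=\rho_0\zeta^{-1},\qquad v(\xi_0,u)=0.$$

The starting turn is immaterial, since we may later discard finitely many turns.

**Lemma 4.5.** *For small $\xi_0$, at each turn of stage $j\geq0$, the exact steps for $f$ are the exact steps for $\Phi_j$.*

*Proof.* We first describe the steps for $\Phi_j$. By Lemma 4.3 a), the mover does not own $\omega_j=y_j$, so its problem is separable:

* the clock $\omega_{j+1}$, if the mover owns it, moves by $h_j(y_j)$, and all other clocks stay;
* each switch $z_l$ of the mover that starts within $3\rho_j$ of $\rho_j\zeta^j_l$ ends within $a(3\rho_j)^{p-1}$ of it;
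* the passenger, if the mover owns it, minimizes $G(y_j,\cdot)+|\cdot-u^t|^a$.

In particular, these steps take $\omega_{j+1}$ from $y_{j+1-n}$ to $y_{j+1}$ during stage $j$, in $c_j$ equal moves.

We now argue by induction on the turn. Let $t$ be in stage $j$, and write $\rho=\rho_j$. Before this turn,

$$\omega_l=y_l\ \ (j-n+2\le l\le j),\qquad\omega_{j+1}=y_{j+1-n}+k\,h_j(y_j), \tag{20}$$

where $k$ counts the turns of $o_{j+1}$ in $[t_j,t[$. Thus all clocks are within $O(\rho^{p-1})$ of $y_j$.

Each switch was set at most $P$ turns ago, and $\rho_{j-1}-\rho_j=O(\rho^{p-1})$. Hence $z=\rho\zeta^j+O(\rho^{p-1})$, except that $z_j$ has the opposite sign when $t=t_j$. In that case $z_j$ belongs to the mover.

Let $Y$ be the affine space of states available to the mover, and let $C$ be its cost on $Y$. Let $V$ be the minimum over $Y$ of $G(y_j,u)+|u-u^t|^a$. Consider the step that chooses $u$ optimally, reverses $z_j$ if $t=t_j$, and changes nothing else. By (17) and $p>2$, it gives

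$$\min_Y(\Phi_j+C)\le V+3^p\rho^p+o(\rho^p). \tag{21}$$

By the description above, $R_j\le1/4$ at every minimizer in (21), so $f=\Phi_j$ there. On $Y\cap U_j$ we have $f\ge\Phi_j$ by (18). It remains to show that $f+C$ exceeds the right side of (21) on $Y\setminus U_j$.

Outside all the $U_l$, (19) gives $f+C\ge V+\rho^2$. This suffices because $p>2$.

Suppose that $Y$ meets $U_l$ with $l\not\equiv j$. The mover then owns every switch at which $\zeta^l$ and $\zeta^j$ differ. So it owns $z_l$ or $z_{l+1}$, and it is $i_{t_l}$ or $i_{t_{l+1}}$. By Lemma 4.3 a), it does not own $\omega_l$, which is therefore constant on $Y$.

The mover is also flexible, so Lemma 4.3 b) gives $k<c_j$. Hence

$$n-1-\frac{kn}{c_j}\ge \frac n{c_j}-1\ge1.$$

By (16) and (20), it follows that for some $\ell\in[1,n]$,

$$\omega_l=y_j+(\ell+o(1))\,B(1+\mathrm i)\rho^{p-1}\frac{y_j}{|y_j|}.$$

Then (13) gives $G(\omega_l,u)\ge G(y_j,u)+\frac B2\rho^p$ for every $u$.

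Let $\beta$ be the exponent of $\omega_{l+1}$. On $Y$, the last term of $\Phi_l$ plus the cost of moving $\omega_{l+1}$ is at least $-K\rho^{(p-1)\beta}$. This is $o(\rho^p)$ because $p>b'$. Therefore, on $Y\cap U_l$,

$$f+C\ge\Phi_l+C\ge V+2\cdot3^p\rho^p-o(\rho^p),$$

which exceeds the right side of (21). □

*End of the proof of Theorem 4.1.* Set $\xi_{t+1}=y_j$ for each turn $t$ of stage $j$. Lemma 4.5 gives (R1). Formula (16) with $l=-1$ gives (R2) and (R3), with $M$ independent of $\delta$. Condition (R4) follows from (18), (20) and the estimate on $z$.

The three cases cover all possibilities in (4), and Lemma 4.1 applies in each. For rational exponents, every function used is semi-algebraic. The twisted distance enters a cost only in Case I. □

## 5 Application: Resistance, Order of Play and the Formation of Routines

As in [1], we read convergence of a run as the formation of a routine. The guarantees below concern bounded runs, in the worst case described by Corollary 4.1.

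### 5.1 When the KL inequality is enough

By (4), $\theta^*=1$ exactly when $a=b$ and either $N=1$ or $a\le2$. These are therefore the only profiles for which routines are guaranteed for every KL exponent. In particular, the equivalence between quasi distance and norm assumed in [1] cannot simply be removed, even for one agent, exact steps and semi-algebraic data.

### 5.2 The size of the organization

Let $a_i=b_i=\alpha>2$ for all $i$. For every order of play, (4) gives the following values.

| Agents | $p$ | $\theta^*$ | Worst case of $f(x^t)-f^*$ (for $\theta\ge\frac12$, $p\theta>1$) |
|---|---|---|---|
| $N=1$ | $\alpha'$ | $1$ | $t^{-1/(\alpha'\theta-1)}$ |
| $N=2$ | $2$ | $\alpha/(2\alpha-2)$ | $t^{-1/(2\theta-1)}$ |
| $N\ge3$ | $\alpha$ | $1/(\alpha-1)$ | $t^{-1/(\alpha\theta-1)}$ |

For one agent, weaker resistance improves the worst-case decrease of the objective, in agreement with [1]. For two agents it leaves the exponent unchanged. For three or more agents the effect is reversed.

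### 5.3 The order of play

Take three agents, with exponents $a_i=b_i$ equal to $3,2,2$.

* For the order $1,2,3$, we have $p=2$ and $\theta^*=3/4$.
* For the order $1,2,1,3$, agent 1 is interior to every complete window. So $p=3$ and $\theta^*=1/2$.

Apply Theorem 4.1 to the second order with $\theta=1/2$. It gives a semi-algebraic objective, costs that are powers of norms, and a bounded exact run that does not converge. By Theorem 3.1, every bounded run for the *same* objective and costs converges linearly under the first order. One extra turn for the most flexible agent can thus prevent a routine from forming.

Formula (4) also identifies the best order.

**Corollary 5.1.** *Among all periodic orders, $p$ is smallest and $\theta^*$ is largest when each agent plays once per round and two agents with the largest exponents $a_i$ play consecutively.*

*Proof.* For $N\le2$, $p$ does not depend on the order. For $N\ge3$, every complete window has, in its interior, one of the three agents with the largest $a_i$. So $\hat a$ is at least the third largest $a_i$. The stated order attains this bound, on the complete window that begins with the second of the two consecutive agents and ends with the first. □

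## 6 Conclusion

For KL exponents in $[1/2,1[$, the number $\theta^*=a'/p$ decides whether convergence of bounded runs is guaranteed, for any number of agents and any periodic order. The numbers $p$ and $\theta^*$ also give the exact worst-case sublinear speeds.

Three questions remain open.

1. Theorem 3.1 covers $\theta<1/2$, but we do not prove sharpness in that range.
2. The relay starts from specially chosen points, in a dimension that depends on the order. We make no claim about typical initial points.
3. In the case $p=b'$, our example uses a cost that depends on position. We do not know whether translation invariant power costs would restore convergence there for semi-algebraic objectives.
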